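\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{FROM ENERGY TO TRANSPORT: A SHORT PROOF OF THE EQUIVALENCE OF THREE DIVERGENCES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Energy Distances, the Fourier-based Metrics, and the Wasserstein Distance are standard tools for comparing probability distributions on $\R^n$. Auricchio, Brigati, Giudici, and Toscani showed that the first two agree up to a constant and that, at order one, they are equivalent to the third under a bound on the second moments. In this paper, we give a short and self-contained proof of this result. Its hardest part, the upper bound on the Wasserstein Distance, follows from one explicit test function and one bound on a first derivative. The argument also raises the H\"older exponent from $4/(n+2)^2$ to $2/(2n+1)$. As a separate complement, we show that the optimal exponent for $n\ge3$ is $2/(n+1)$.
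\end{abstract}

\textbf{keywords.} Divergence measures, Energy Distance, Fourier-based Metrics, Wasserstein Distance.

\section{Introduction}

Both in machine learning and in kinetic theory, the divergence that is easiest to handle is often not the one in which a conclusion is wanted. The Energy Distance $\E_\alpha$ can be evaluated directly from samples \cite{SR}. The Fourier-based Metrics $\F_s$ descend from metrics designed for the Boltzmann equation \cite{GTW}. The Wasserstein Distance $W_1$ records how far mass has to travel. Inequalities between these divergences allow a rate of convergence to be carried from one to another.

In Ref.~\cite{ABGT}, Auricchio, Brigati, Giudici, and Toscani prove that the three are equivalent. This result, which we regard as their main theorem, has three parts:
\begin{enumerate}[label=(\roman*)]
\item $\E_\alpha$ is a constant multiple of $\F_{n+\alpha}$ for every $\alpha>-n$ other than $0,2,4,\dots$ (their Theorems 1--3);
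\item $\frac12\E_1^2\le W_1$ (their Theorem 6); and
\item for measures whose second moments are bounded by $M$ (their Theorem 7),
\begin{equation}\label{eq:target}
W_1\le C_{M,n}\Big(\F_{n+1}^{\frac{2}{n+2}}+\F_{n+1}^{\frac{4}{(n+2)^2}}\Big).
\end{equation}
\end{enumerate}

The first two parts have a long history. For $0<\alpha<2$, part (i) is the formula of Sz\'ekely and Rizzo \cite{SR}. Negative orders belong to classical potential theory \cite{LL}, and higher orders to the theory of conditionally positive definite kernels \cite{Mic,Mat,Gue}. Versions of (ii) appear in Refs.~\cite{HWAH,CFFM}.

The difficulty lies in (iii). For measures with bounded support, estimates of this kind are given in Refs.~\cite{HWAH,Moh}. Under a moment condition, one is due to Modeste and Dombry \cite{MD}. In the form stated by Letrouit and M\'erigot \cite[Theorem 1.11]{LM}, it gives the exponent $2/(4n+5)$ in our setting, which is too small to imply \eqref{eq:target} when $n\le5$. The proof in Ref.~\cite{ABGT} passes through a fourth distance, defined by test functions with about $n/2$ derivatives, and relies on a result of Carrillo and Toscani \cite{CT} to return to $W_1$.

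In this paper, we show that the fourth distance and the higher derivatives can both be dropped. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then $(1-\eps|x|)_+\,\varphi(x)$ is again $1$-Lipschitz, has compact support, and differs from $\varphi$ by at most $\eps|x|^2$, which is exactly the error that a second moment controls. Averaging this function against a Gaussian of the same width $\eps$ proves (iii) in a few lines, with a better exponent. We also obtain all the cases of (i) from one computation, and (ii) from one test function.

The tools we use are not new. Localizing a Lipschitz function and then estimating its gradient in $L^2$ is the method of Chafa\"i, Hardy, and Ma\"ida \cite{CHM} for the Coulomb energy. Gaussian smoothing followed by the Cauchy--Schwarz inequality in Fourier space is used by Bobkov and Ledoux \cite{BL} on the torus, and the Cauchy--Schwarz step also occurs in Ref.~\cite{ABGT}. Writing a power as a mixture of Gaussians is classical \cite{LL,Mic,Mat}. Our contribution is the choice of test function and the resulting direct proof, together with the optimal exponent found in the last section.

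\section{The Three Divergences}\label{sec:def}

In this section, we fix the definitions and the hypotheses. Throughout, $\mu$ and $\nu$ are Borel probability measures on $\R^n$, $n\ge1$, and
\[
\sigma=\mu-\nu .
\]
We write $B_r$ for the closed ball of radius $r$ centred at the origin, and $|B_r|$ for its volume.

\subsection{The Wasserstein Distance}

If $\mu$ and $\nu$ have finite first moments, $W_1(\mu,\nu)$ is the infimum of $\int|x-y|\,d\pi$ over their couplings $\pi$. As in Ref.~\cite{ABGT}, we use its Kantorovich--Rubinstein form \cite[Theorem 1.14]{Vil}
\begin{equation}\label{eq:KR}
W_1(\mu,\nu)=\sup\Big\{\int_{\R^n}\varphi\,d\sigma\;:\;\varphi\text{ is $1$-Lipschitz}\Big\}.
\end{equation}
Since $\sigma$ has total mass zero, we may require $\varphi(0)=0$, in which case $|\varphi(x)|\le|x|$.

\subsection{The Fourier-based Metrics}

\begin{definition}
Let $\hat\sigma(\xi)=\int e^{-ix\cdot\xi}\,d\sigma(x)$. For $s>0$, we set
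\[
\F_s^2(\mu,\nu)=\int_{\R^n}\frac{|\hat\sigma(\xi)|^2}{|\xi|^s}\,d\xi\in[0,+\infty].
\]
\end{definition}

\subsection{The Energy Distances}

\begin{definition}\label{def:energy}
Let $\alpha>-n$ with $\alpha\notin\{0,2,4,\dots\}$. Put $k=\lfloor\alpha/2\rfloor$ if $\alpha>0$, and $k=-1$ if $\alpha<0$. The pair $(\mu,\nu)$ is \emph{$\alpha$-admissible} if
\begin{equation}\label{eq:adm}
\iint|x-y|^\alpha\,d(\mu+\nu)(x)\,d(\mu+\nu)(y)<\infty
\end{equation}
and $\int p\,d\sigma=0$ for every monomial $p$ of degree at most $k$. For such a pair, we set
\[
\E_\alpha^2(\mu,\nu)=(-1)^{k+1}\iint|x-y|^\alpha\,d\sigma(x)\,d\sigma(y).
\]
\end{definition}

Expanding $\sigma=\mu-\nu$ gives the definition of Ref.~\cite{ABGT}, and \eqref{eq:adm} says only that the three integrals in that definition are finite. For $\alpha>0$, it is equivalent to the finiteness of the moments of order $\alpha$. For $\alpha<2$, the condition on monomials holds automatically.

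\begin{remark}
Three hypotheses are misprinted in Ref.~\cite{ABGT}, and the statements fail if they are read literally. Let $e$ be a unit vector.
\begin{enumerate}[label=(\alph*)]
\item For $\alpha<0$, their Theorem 2 asks for moments of order $p=2n/(2n+\alpha)$. This allows Dirac masses, whose energy is infinite. The Hardy--Littlewood--Sobolev inequality invoked there, $\iint|x-y|^\alpha f(x)f(y)\,dx\,dy\le C\|f\|_{L^p}^2$ \cite[Theorem 4.3]{LL}, concerns densities in $L^p$. Such densities satisfy \eqref{eq:adm}.
\item Their Theorem 3 asks for equal moments up to order $\lfloor(3k-\alpha)/2\rfloor$, whereas their definition asks for order $k$, as we do. The weaker condition would give $\E_3^2(\delta_0,\delta_e)=-2$.
\item Their Theorem 7 bounds $\int|x|^2\,d(\mu-\nu)$, whereas its proof uses $\int|x|^2\,d(\mu+\nu)$, as we do. For $\mu=\delta_{Re}$ and $\nu=\delta_{-Re}$, the former vanishes, $W_1=2R$, and $\F_{n+1}$ is proportional to $\sqrt R$. Hence \eqref{eq:target} would fail as $R\to\infty$.
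\end{enumerate}
\end{remark}

\section{Comparing the Three Divergences}\label{sec:main}

In this section, we prove parts (i)--(iii). Besides \eqref{eq:KR}, we need only Fubini's theorem, Fourier inversion, Plancherel's formula, and the almost everywhere differentiation of Lipschitz functions.

\subsection{From the Energy Distance to the Fourier-based Metrics}

We treat negative, classical, and higher orders together.

\begin{theorem}\label{thm:identity}
For every $\alpha$-admissible pair,
\[
\E_\alpha^2(\mu,\nu)=\frac{2^\alpha\,\Gamma\big(\frac{n+\alpha}2\big)}{\pi^{n/2}\,\big|\Gamma\big(-\frac\alpha2\big)\big|}\;\F_{n+\alpha}^2(\mu,\nu).
\]
\end{theorem}

\begin{proof}
Let $r(u)=e^{-u}-\sum_{j=0}^k(-u)^j/j!$, the sum being empty if $k=-1$. For every $t>0$,
\begin{equation}\label{eq:gauss}
\iint r(t|x-y|^2)\,d\sigma\,d\sigma=\iint e^{-t|x-y|^2}\,d\sigma\,d\sigma=\frac1{(4\pi t)^{n/2}}\int_{\R^n}e^{-\frac{|\xi|^2}{4t}}\,|\hat\sigma(\xi)|^2\,d\xi .
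\end{equation}
Indeed, for $0\le j\le k$, each monomial of $|x-y|^{2j}$ is integrable, since $2j<\alpha$. It has degree at most $k$ in $x$ or in $y$, so its integral vanishes. This gives the first equality. The second is the Fourier representation of the Gaussian.

Next, $r(u)u^{-1-\alpha/2}$ is integrable on $(0,\infty)$: near zero $r(u)=O(u^{k+1})$, while at infinity $r(u)=O(u^k)$ if $\alpha>0$ and $r(u)=e^{-u}$ if $\alpha<0$. After $k+1$ integrations by parts, its integral is seen to be $\Gamma(-\alpha/2)$. By scaling,
\[
\int_0^\infty r(t|z|^2)\,t^{-1-\alpha/2}\,dt=\Gamma\big(-\tfrac\alpha2\big)|z|^\alpha ,
\]
and the same holds for $|r|$ with another finite constant.

We now integrate \eqref{eq:gauss} against $t^{-1-\alpha/2}\,dt$. The integrals may be exchanged on the left by \eqref{eq:adm}, and on the right by positivity. Substituting $u=|\xi|^2/(4t)$ on the right, we obtain
\[
\Gamma\big(-\tfrac\alpha2\big)\iint|x-y|^\alpha\,d\sigma\,d\sigma=\frac{2^\alpha}{\pi^{n/2}}\,\Gamma\big(\tfrac{n+\alpha}2\big)\,\F_{n+\alpha}^2(\mu,\nu).
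\]
The sign of $\Gamma(-\alpha/2)$ is $(-1)^{k+1}$, and the claim follows.
\end{proof}

In particular, $\E_\alpha$ is a finite weighted $L^2$ norm of $\hat\mu-\hat\nu$ on admissible pairs. It therefore satisfies the triangle inequality and vanishes only when $\mu=\nu$. For $\alpha<0$, our constant includes the Plancherel factor $(2\pi)^{-n}$, which is missing from the statement in Ref.~\cite{ABGT}.

\subsection{From the Fourier-based Metric to the Wasserstein Distance}

We begin with the lower bound, for which absolute continuity is not needed.

\begin{theorem}\label{thm:lower}
If $\mu$ and $\nu$ have finite first moments, then
\[
\frac{\Gamma\big(\frac{n+1}2\big)}{2\pi^{(n+1)/2}}\,\F_{n+1}^2(\mu,\nu)=\frac12\,\E_1^2(\mu,\nu)\le W_1(\mu,\nu).
\]
\end{theorem}

\begin{proof}
The equality is Theorem~\ref{thm:identity} with $\alpha=1$. For the inequality, insert in \eqref{eq:KR} the $1$-Lipschitz function $\varphi(x)=-\frac12\int|x-y|\,d\sigma(y)$.
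\end{proof}

We now come to the upper bound.

\begin{theorem}\label{thm:upper}
If $\int|x|^2\,d(\mu+\nu)\le M$, then
\begin{equation}\label{eq:upper}
W_1(\mu,\nu)\le C_{M,n}\,\F_{n+1}(\mu,\nu)^{\frac2{2n+1}},
\end{equation}
where $C_{M,n}$ depends only on $M$ and $n$. In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{proof}
Write $F=\F_{n+1}(\mu,\nu)$. It is finite by Theorem~\ref{thm:lower}, and positive unless $\mu=\nu$, in which case there is nothing to prove. Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$, let $\eps>0$, and let $Z$ be a standard Gaussian vector. Set
\begin{equation}\label{eq:test}
\psi(x)=(1-\eps|x|)_+\,\varphi(x),\qquad g(x)=\mathbb E\,\psi(x+\eps Z).
\end{equation}
The function $\psi$ vanishes outside $B_{1/\eps}$, and almost everywhere in this ball
\[
|\nabla\psi(x)|\le(1-\eps|x|)+\eps|\varphi(x)|\le1 .
\]
Thus $\psi$ is $1$-Lipschitz, and
\begin{equation}\label{eq:error}
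|\varphi-g|\le|\varphi-\psi|+|\psi-g|\le\eps|x|^2+\eps\sqrt n .
\end{equation}
Since $\hat g(\xi)=e^{-\eps^2|\xi|^2/2}\hat\psi(\xi)$ is integrable, Fourier inversion gives $\int g\,d\sigma=(2\pi)^{-n}\int\hat g\,\overline{\hat\sigma}\,d\xi$. Let $a_n=\sup_{\rho>0}\rho^{n-1}e^{-\rho^2}$. By the Cauchy--Schwarz inequality and Plancherel's formula,
\begin{equation}\label{eq:CS}
\begin{aligned}
\Big(\int g\,d\sigma\Big)^2
&\le\frac{F^2}{(2\pi)^{2n}}\int_{\R^n}\Big(|\xi|^{n-1}e^{-\eps^2|\xi|^2}\Big)\,|\xi|^2|\hat\psi(\xi)|^2\,d\xi\\
&\le\frac{a_n\,\eps^{1-n}F^2}{(2\pi)^n}\int_{\R^n}|\nabla\psi|^2\,dx\;\le\;A_n^2\,\eps^{1-2n}F^2,
\end{aligned}
\end{equation}
where $A_n^2=(2\pi)^{-n}a_n|B_1|$. Combining \eqref{eq:KR}, \eqref{eq:error}, and \eqref{eq:CS}, we get
\[
W_1(\mu,\nu)\le(M+2\sqrt n)\,\eps+A_n\,\eps^{\frac12-n}F .
\]
The choice $\eps=F^{2/(2n+1)}$ gives \eqref{eq:upper} with $C_{M,n}=M+2\sqrt n+A_n$. Finally, \eqref{eq:target} follows because $\frac4{(n+2)^2}\le\frac2{2n+1}\le\frac2{n+2}$.
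\end{proof}

This completes the proof of (i)--(iii).

\begin{remark}
One may take $C_{M,n}=M+2\sqrt n+1$. Indeed, $|B_1|\rho^{n-1}e^{-\rho^2}$ is at most $2^n$ for $\rho\le1$, and at most $\int_{B_\rho}e^{-|x|^2}dx\le\pi^{n/2}$ for $\rho\ge1$. Hence $A_n\le1$.
\end{remark}

\subsubsection{Comparing the Proofs}

We close the section by listing the steps of Ref.~\cite{ABGT} that are no longer needed.

\textbf{The Identity.} There, three ranges of $\alpha$ are handled separately. The argument quotes the distributional Fourier transform of $|x|^{-\lambda}$ and, for $\alpha>0$, integrates by parts repeatedly against this singular function on $\R^n$. Here we transform only a Gaussian, and every integral converges absolutely. For $0<\alpha<2$ alone, the classical proof in Ref.~\cite{SR} is at least as short as ours. The gain is that one argument covers every order.

\textbf{The Lower Bound.} There, the proof rests on the existence of mutually inverse optimal maps for the cost $|x-y|$. Here no transport map is used.

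\textbf{The Upper Bound.} There, $W_1$ is first compared with the dual norm of $C^m$, $m=\lceil(n+1)/2\rceil$, through Proposition 2.15 of Ref.~\cite{CT}. One then takes a smooth cut-off and estimates all the derivatives of order $m$ of a product. Here all of this is replaced by \eqref{eq:test}. Because we truncate before smoothing, only the first derivative of $\psi$ appears, and the remaining powers of $|\xi|$ are absorbed by the boundedness of $\rho^{n-1}e^{-\rho^2}$.

\section{Towards the Optimal Exponent}

In this section, which is not needed for (i)--(iii), we determine the best exponent in \eqref{eq:upper} for $n\ge3$. Little mass lies far from the origin, so we can afford to smooth there on a larger scale, of order $\eps|x|^2$. To do so, we represent $\psi$ through its gradient, as in Sobolev's integral formula, and split the integral at a radius depending on the point, in the spirit of Hedberg \cite{Hed}. For related multiscale bounds on a ball, see Ref.~\cite{Zig}. To our knowledge, the following estimate is new under a second-moment bound alone.

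\begin{theorem}\label{thm:sharp}
If $n\ge3$ and $\int|x|^2\,d(\mu+\nu)\le M$, then
\[
W_1(\mu,\nu)\le C_{M,n}\,\F_{n+1}(\mu,\nu)^{\frac2{n+1}} .
\]
No larger exponent is possible, even for measures supported in $B_1$.
\end{theorem}

\begin{proof}
We keep $F$, $\varphi$, and $\psi$ from the previous proof, and write $C$ for constants depending only on $n$. Fix a smooth radial probability density $\kappa$ supported in $B_1$. Let $\omega(z)=z\kappa(z)$ and
\[
v(y,t)=\int t^{-n}\,\omega\Big(\frac{y-x}t\Big)\,d\sigma(x).
\]
The function $|\hat\omega|=|\nabla\hat\kappa|$ is radial and rapidly decreasing. By Plancherel's formula and scaling,
\begin{equation}\label{eq:square}
\int_0^\infty\!\!\int t^n|v|^2\,dy\,dt=\frac1{(2\pi)^n}\int|\hat\sigma(\xi)|^2\int_0^\infty t^n|\hat\omega(t\xi)|^2\,dt\,d\xi=CF^2 .
\end{equation}
For every $x$ and almost every $z$, we have $\psi(x)=-\int_0^\infty\nabla\psi(x+tz)\cdot z\,dt$, and the integral of the absolute value is at most $2/\eps$. Integrating against $\kappa(z)\,dz\,d\sigma(x)$ yields
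\[
\int\psi\,d\sigma=-\int_0^\infty\!\!\int\nabla\psi(y)\cdot v(y,t)\,dy\,dt\le\int_{B_{1/\eps}}\int_0^\infty|v(y,t)|\,dt\,dy .
\]
We split the inner integral at $\tau(y)=\frac\eps2\max\{1,|y|^2\}$.

Suppose that $y\in B_{1/\eps}$ and $|x-y|\le t\le\tau(y)$. Then $t\le4\tau(x)$. This is clear if $|y|\le1$; otherwise $t\le|y|/2$, so that $|y|\le2|x|$. Since $\int|\omega|\,dz\le1$, the region $t\le\tau(y)$ contributes at most
\[
4\int\tau\,d(\mu+\nu)\le2\eps(2+M).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:square}, the region $t>\tau(y)$ contributes at most
\begin{equation}\label{eq:far}
CF\Big(\int_{B_{1/\eps}}\tau(y)^{1-n}\,dy\Big)^{1/2}\le C\eps^{\frac{1-n}2}F,
\end{equation}
because $2(n-1)>n$. Recalling that $|\varphi-\psi|\le\eps|x|^2$, we find $W_1\le(3M+4)\eps+C\eps^{(1-n)/2}F$. The choice $\eps=F^{2/(n+1)}$ proves the estimate.

For optimality, let $\mu$ and $\nu$ have the densities $\kappa(x)(1\pm\sin\lambda x_1)$, and let $\lambda\to\infty$. The test function $\lambda^{-1}\sin\lambda x_1$ gives $W_1\ge(1+o(1))/\lambda$. On the other hand,
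\[
\hat\sigma(\xi)=i\hat\kappa(\xi+\lambda e_1)-i\hat\kappa(\xi-\lambda e_1)
\]
is bounded in $L^2$, so the region $|\xi|\ge\lambda/2$ contributes $O(\lambda^{-n-1})$ to $F^2$. For $|\xi|\le\lambda/2$, the rapid decay of $\nabla\hat\kappa$ and $\hat\sigma(0)=0$ give $|\hat\sigma(\xi)|\le C\lambda^{-n-1}|\xi|$, so this region contributes $O(\lambda^{-2n-1})$. Thus $F=O(\lambda^{-(n+1)/2})$, and $W_1/F^\theta\to\infty$ for every $\theta>2/(n+1)$.
\end{proof}

\begin{remark}
For $n=1$, the exponent $2/3$ of Theorem~\ref{thm:upper} is already optimal: the measures $\mu=(1-R^{-2})\delta_0+R^{-2}\delta_R$ and $\nu=\delta_0$, with $R\ge1$, have $M=1$, $W_1=R^{-1}$, and $\E_1^2=2R^{-3}$. For $n=2$, the integral in \eqref{eq:far} carries an extra logarithm, and the proof gives the exponent $2/3$ up to a logarithmic factor. We do not settle here whether that factor is necessary.
\end{remark}

\end{document}
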